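# How Far the DICE Moment Estimators Can Be Improved When Demand May Depend on Forecast Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DICE model converts a regional forecast into prediction intervals for the patient demand at one hospital. It fits a log-normal autoregression to the forecast errors from three moments of Poisson counts. These estimators remain valid when mean demand depends on the errors. We determine how far they can be improved if such dependence is allowed, given $n$ days of data and a floor $\ell_n$ on mean daily demand. There is a universal constant $\kappa\in[\pi^2,16]$ with the following property. If $\limsup\kappa\ell_n/\log n<1$, no estimator has smaller local asymptotic risk than the method of moments with infinitely many moments. This bound is strictly above the Cramér–Rao bound, and it is exact when $\ell_n\to\infty$. If $\liminf\kappa\ell_n/\log n>1$, the minimax risk drops to the Cramér–Rao bound. For serially uncorrelated errors and a floor that grows but stays below the threshold, no estimator can halve the asymptotic standard errors of DICE, although for large error variance these are exponentially far from the Cramér–Rao bound.

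## 1 Introduction

A hospital that plans its capacity from a regional forecast needs to know how wrong that forecast tends to be. In the DICE model of Yang, Zhang, Glynn and Scheinker [1], the regional count $N_i$ is Poisson with mean $\lambda_i$. The forecast is $F_i=\lambda_i/\Gamma_i$, where $\log\Gamma_i$ is a Gaussian autoregression. The three parameters of the autoregression are estimated from the averages of
$$\frac{N_i}{F_i},\qquad \frac{N_i(N_i-1)}{F_i^2},\qquad \frac{N_iN_{i+1}}{F_iF_{i+1}}.\tag{1.1}$$
The theoretical result of [1] is that these estimators are consistent when the $\lambda_i$ are bounded away from zero.

The consistency proof takes the errors to be independent of demand. The bootstrap in [1] takes them to be independent of the forecasts instead. Either assumption may fail, since the events that surprise a forecaster also move demand. The statistics (1.1) need neither, because their conditional means are $\Gamma_i$, $\Gamma_i^2$ and $\Gamma_i\Gamma_{i+1}$ whatever the demand. We ask how much precision can be gained without giving up this protection.

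Suppose, for instance, that the log-errors are uncorrelated with variance $1$, and that this variance is to be estimated. If the errors were observed, the best asymptotic variance would be $2/n$. For large counts, DICE achieves $34.9/n$. One might expect nearly all of this gap to close as demand grows and the Poisson noise fades. We show that the best possible value is $21.1/n$ until the floor on demand reaches $\kappa^{-1}\log n$. Beyond that point it is $2/n$.

Our contributions, all for the model that allows dependence between errors and demand, are these.

- Below the threshold, we prove a lower bound for all estimators and every autocorrelation. It holds even if demand follows a known path on all but a vanishing fraction of days.
- When the floor grows, adding further moments to (1.1) approaches this bound. Above the threshold, different statistics approach the Cramér–Rao bound.
- For uncorrelated errors and a growing floor below the threshold, the asymptotic variance of DICE is less than four times the minimax value, whatever the size of the errors.

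## 2 Literature

The log-normal law is not determined by its moments [2]. The information contained in a set of moments was studied by Jarrett [3] and, in relation to efficiency, by Chamberlain [4] and Carrasco and Florens [5].

The closest earlier work is by Carron [6]. He computed the Fisher information in all moments of a log-normal variable and showed that it can be a tiny fraction of the total. Carron and Neyrinck [7] considered log-normal fields. The first series in (6.1) is Carron's, up to parametrization. Those results limit moment methods only, and one escapes them by taking logarithms of the data. We show that Poisson sampling turns the same limit into a bound for every estimator, even when the relative Poisson noise tends to zero, and we find where this stops.

When errors are known to be independent of demand, conditional scores [8] supply further estimating equations. Our lower bound does not apply under exact independence.

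Our proofs borrow several ideas. Moment matching for Poisson means bounded below appears in Wu and Yang [9]. The duality between indistinguishable mixtures and nearly unbiased estimators, combined with complex analysis, is developed by Polyanskiy and Wu [10], following Donoho and Liu. Lemma 4 is a variant of Post–Widder inversion [11]. The block argument for Proposition 1 is modeled on proofs of the Boltzmann–Gibbs principle [12].

## 3 Setting

Let $Y_i=\log\Gamma_i$ be a stationary Gaussian AR(1) sequence with mean $m$, variance $v>0$ and autocorrelation $\rho\in(-1,1)$. Put $\theta=(m,v,\rho)$. This reparametrizes the biased-forecast model of [1].

The class $\mathcal M_n(\theta,\ell)$ consists of all joint laws under which:

1. $(Y_1,\dots,Y_n)$ has the law specified by $\theta$;
2. $\lambda_i\ge\ell$ for all $i$, and the $\lambda_i$ may depend on the errors in any way;
3. given all errors and means, the $N_i$ are independent Poisson variables $\mathcal P(\lambda_i)$.

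We observe $(N_i,F_i)$ for $1\le i\le n$, where $F_i=\lambda_i/\Gamma_i$.

Fix $\theta_0$, a vector $c\ne0$ and floors $\ell_n>0$. The target is $c^\top\theta$. For example, $c=(1,z/(2\sqrt{v_0}),0)$ linearizes $m+z\sqrt v$, the logarithm of the factor that sets an endpoint of the DICE interval at high demand. The local asymptotic risk of estimators $\hat\gamma_n$ is
$$R(\hat\gamma)=\lim_{\tau\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta-\theta_0|\le\tau/\sqrt n}\ \sup_{P\in\mathcal M_n(\theta,\ell_n)}E_P\min\{n(\hat\gamma_n-c^\top\theta)^2,\tau\}.\tag{3.1}$$
The minimax risk is $R^*=\inf_{\hat\gamma}R(\hat\gamma)$. Our upper bounds also hold with $\limsup$ in (3.1).

Unless stated otherwise, expectations and $L^2$ norms are taken under $\theta_0$. We write $T$ for the time shift and $\operatorname{lrv}(f)=\lim n^{-1}\operatorname{Var}\sum_{i=1}^nT^if$ for the long-run variance.

## 4 The Information in All Moments

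Let $s_i$ be the score of $Y_i$ given $Y_{i-1}$, and put $S_n=s_1+\dots+s_n$. The Fisher information per day is $I=Es_1s_1^\top$.

Let $\mathcal Q_n$ be the closed span in $L^2$ of the variables $\exp(\sum u_iY_i)$, where $u$ is real and finitely supported and $u_1,\dots,u_{n-1}$ are nonnegative integers. Its elements are limits of polynomials in $\Gamma_1,\dots,\Gamma_{n-1}$ whose coefficients depend on the other days. Let $K_n$ be the componentwise projection of $S_n$ onto $\mathcal Q_n$, and put $J_n=n^{-1}EK_nK_n^\top$.

**Proposition 1.** *Along powers of two, $J_n$ decreases to a matrix $J$ with $0\prec J\prec I$. Moreover,*
$$c^\top J^{-1}c=\inf\{\operatorname{lrv}(f):\ f\text{ is a polynomial in finitely many }\Gamma_i,\ \nabla_\theta E_\theta f|_{\theta_0}=c\}.\tag{4.1}$$

The following one-step generalized method of moments estimator approaches this bound. Here $d\ge2$, and $(N)_k=N(N-1)\cdots(N-k+1)$.

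*Algorithm 1.*

1. Compute the DICE estimator $\tilde\theta$ from (1.1).
2. For each $k\in\{0,\dots,d\}^d$, average $\prod_{j=1}^d(N_{i+j})_{k_j}/F_{i+j}^{k_j}$ over $0\le i\le n-d$. Stack the averages into $\hat M$, and the monomials $\prod_j\Gamma_j^{k_j}$ into $f$.
3. At $\tilde\theta$, evaluate $M=E_\theta f$, its Jacobian $D$, and the long-run covariance matrix $\Omega$ of $f$. Put $A=(\Omega+d^{-1}\mathrm{Id})^{-1}$.
4. Return $\hat\theta^{(d)}=\tilde\theta+(D^\top AD)^{-1}D^\top A(\hat M-M)$.

## 5 Minimax Risk with Demand-Dependent Errors

The threshold is defined by an extremal problem for Poisson mixtures. Let $\nu$ be a finite signed measure on $[0,\infty)$ with total variation $\|\nu\|$, and let $\omega$ be a probability measure. Put
$$L_\nu(t)=\int e^{-t\lambda}\nu(d\lambda),\qquad p_j(\nu)=\int e^{-\lambda}\frac{\lambda^j}{j!}\nu(d\lambda),\qquad \chi(\nu|\omega)^2=\sum_{j\ge0}\frac{p_j(\nu)^2}{p_j(\omega)}.$$
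Call $(\nu,\omega)$ an *$a$-pair* if both measures have finite support in $[a,\infty)$, $\max_{t\ge0}|L_\nu(t)|=1$, and $\chi(\nu|\omega)<1$. Define
$$\kappa=\inf\{2a^{-1}\log\|\nu\|:\ a>0,\ (\nu,\omega)\text{ is an }a\text{-pair}\}.$$

**Theorem 1.** *We have $\pi^2\le\kappa\le16$. For every $\theta_0$ and $c\neq0$, the following hold.*

*(a) If $\limsup\kappa\ell_n/\log n<1$, then $R^*\ge c^\top J^{-1}c$. There is an $\epsilon>0$ such that, for any deterministic paths $\lambda^0_{n,i}\ge\ell_n$, this remains true when (3.1) is restricted to laws with $P(\lambda_i\ne\lambda^0_{n,i})\le2n^{-\epsilon}$ for all $i$.*

*(b) If $\ell_n\to\infty$, then $R(c^\top\hat\theta^{(d)})\to c^\top J^{-1}c$ as $d\to\infty$.*

*(c) If $\liminf\kappa\ell_n/\log n>1$, then $R^*=c^\top I^{-1}c$.*

Thus, for a growing floor, the minimax risk jumps from $c^\top J^{-1}c$ to the strictly smaller $c^\top I^{-1}c$ at $\ell_n=\kappa^{-1}\log n$. Part (a) includes every constant floor, which is the assumption in [1].

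The idea behind (a) is as follows. Part of the score is orthogonal to all polynomials in the errors. We cancel its effect on the data by coupling the errors to demand through a rapidly oscillating signed measure. The Poisson counts barely register this measure. Its total variation must be about $e^{\kappa\ell_n/2}$, and it enters the likelihood with weight $n^{-1/2}$. It therefore fits inside a probability law as long as $\kappa\ell_n<\log n$.

## 6 Explicit Bounds for Uncorrelated Errors

Suppose that $\rho_0=0$, with $\rho$ still unknown to the estimator. Write $v=v_0$ and $q=e^{-v}$. Put $(q)_j=\prod_{i=1}^j(1-q^i)$ and
$$a_j=\frac{q^j(q)_{j-1}}{1-q^j},\qquad b_j=\sum_{i=1}^{j-1}\frac{q^i}{1-q^i},\qquad x_j=\begin{pmatrix}1\\ \tfrac12-b_j\end{pmatrix}.$$

**Theorem 2.** *If $\rho_0=0$, then $J$ is block diagonal, with*
$$J_{(m,v)}=\sum_{j\ge1}a_jx_jx_j^\top,\qquad J_{\rho\rho}=\Big(v\sum_{j\ge1}a_j\Big)^2.\tag{6.1}$$
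*If also $\ell_n\to\infty$ and $\limsup\kappa\ell_n/\log n<1$, then the DICE estimator satisfies*
$$R(c^\top\tilde\theta)<4R^*.$$
*The same inequality holds for every constant floor that is sufficiently large, depending on $\theta_0$ and $c$.*

## 7 Numerical Results

For the estimation of $v$ when $\rho_0=0$ and $\ell_n\to\infty$, the DICE risk is $e^{4v}-4e^{2v}+4e^v-1$. The Cramér–Rao bound is $2v^2$. By Theorem 2, the minimax risk below the threshold therefore also grows like $e^{4v}$. Table 1 compares the three values.

| $v$ | 0.3 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| DICE | 0.431 | 2.11 | 34.9 | 2790 |
| Minimax, below the threshold | 0.204 | 0.956 | 21.1 | 2380 |
| Minimax, above the threshold | 0.180 | 0.500 | 2.00 | 8.00 |

*Table 1: Asymptotic risks for estimating $v$ when $\rho_0=0$ and $\ell_n\to\infty$, rounded to three figures.*

## 8 Conclusions

When demand may depend on forecast errors and its floor grows more slowly than $\kappa^{-1}\log n$, adding moments captures all the improvement on DICE that is asymptotically possible. For uncorrelated errors this is less than a factor of two in standard error. Above the threshold, full efficiency is available without any independence assumption.

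The results are asymptotic, and the threshold grows slowly. For a region where demand is always large, part (c) is the relevant case. The lower bound concerns histories that may contain occasional days of very low demand. We have not determined $\kappa$ exactly or treated the critical window, and the factor four is proved only at $\rho_0=0$.

## Appendix

Constants $C$ may change from line to line and do not depend on $n$. In A.2 and A.6 we take $m_0=0$. This only rescales the $\Gamma_i$.

### A.1 Functions orthogonal to all polynomials

Let $\mathcal C_R$ be the contour that comes from $-\infty$ along the lower side of the negative axis, follows $|\zeta|=R$ counterclockwise, and returns along the upper side. Call an entire function $f$ with values in a Hilbert space *admissible* if $\|f(u)\|\le Ce^{C|u|^2}$. For $t>0$ put
$$\check f(t)=\frac1{2\pi i}\int_{\mathcal C_1}e^{t\zeta}f(\log\zeta)\,d\zeta .$$

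**Lemma 1.** *Let $f$ be admissible and $R\geq2$. There is a function $\Delta_R$, analytic on $|\lambda|<R$, such that*
$$\int_{1/R}^\infty e^{-t\lambda}\check f(t)\,dt=f(\log\lambda)+\Delta_R(\lambda),\qquad1<\lambda<R.$$
*Moreover, $\|\Delta_R(\lambda)\|\le e^{C\log^2R}$ for $|\lambda|\le R/2$, and $\|\check f(t)\|\le e^{t+C\log^2R}$ for $t\ge1/R$.*

*Proof.* By Fubini's theorem, the left side equals
$$\frac1{2\pi i}\int_{\mathcal C_1}\frac{e^{(\zeta-\lambda)/R}}{\lambda-\zeta}f(\log\zeta)\,d\zeta.$$
Moving the contour to $\mathcal C_R$ crosses the pole at $\lambda$, which contributes $f(\log\lambda)$. Let $\Delta_R$ be the remaining integral. Both bounds follow by substituting $\zeta=R\zeta'$ and using the growth condition. ∎

Let $W\sim N(0,\Sigma)$ be a nondegenerate vector in $\mathbb R^p$ with density $\phi$. Let $\mathcal H$ be the $L^2$ closure of the polynomials in $e^{W_1},\dots,e^{W_p}$. For $z\in\mathbb C^p$ put
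$$\Phi_z(w)=\phi(w-z)/\phi(w)=\exp(z^\top\Sigma^{-1}w-z^\top\Sigma^{-1}z/2).$$
The Segal–Bargmann transform [13] of $g\in L^2(\phi)$ is the entire function $G(z)=Eg(W)\Phi_z(W)$. It satisfies
$$\|g\|^2=C_\Sigma\iint|G(x+iy)|^2e^{-x^\top\Sigma^{-1}x-y^\top\Sigma^{-1}y}\,dx\,dy.\tag{A.1}$$
The transform of $e^{k\cdot W}$ is a multiple of $e^{k\cdot z}$. Hence transforms of elements of $\mathcal H$ are $2\pi i$-periodic in each variable.

Fix $t_*>0$. For real $z$ and a coordinate vector $e_j$, the $L^2$-valued function $f(u)=\Phi_{z+ue_j}$ is admissible. Put $h_{z,j}=\check f(t_*)$. This function is real by conjugation symmetry. It has mean zero because $\check1=0$.

**Lemma 2.** *The closed span of the $h_{z,j}$ contains $\mathcal H^\perp$.*

*Proof.* Let $g$ be orthogonal to every $h_{z,j}$. We show that $g\in\mathcal H$.

Fix real $z$ and $j$, and put $f(u)=G(z+ue_j)$. Rescaling the contour gives
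$$0=\langle g,h_{z+xe_j,j}\rangle=e^{-x}\check f(t_*e^{-x})$$
for all real $x$. So $\check f\equiv0$. By Lemma 1, $f(\log\lambda)$ extends analytically to every disc $|\lambda|<R$. Thus $f$ is an entire function of $e^u$.

By analytic continuation, $G$ is periodic in every variable, and its Laurent series has no negative powers. That is, $G(z)=\sum_{k\in\mathbb N_0^p}\alpha_ke^{k\cdot z}$.

Fold the $y$-integral in (A.1) onto $[0,2\pi]^p$. The folded weight lies between two positive constants. By Parseval's identity, the squared norm of any such series is comparable to
$$\sum_k|\alpha_k|^2\int e^{2k\cdot x-x^\top\Sigma^{-1}x}dx.$$
The partial sums therefore converge in norm. They are transforms of polynomials, so $g\in\mathcal H$. ∎

### A.2 Proof of Proposition 1

For $0<i<n$ write $Y_i=W_i+\beta_iY_0+\beta_{n-i}Y_n$, where
$$\beta_i=\frac{\rho^i-\rho^{2n-i}}{1-\rho^{2n}}.$$
The Gaussian bridge $W$ is independent of the *outside* variables $(Y_i:i\le0\text{ or }i\ge n)$. Consequently
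$$\mathcal Q_n=L^2(\text{outside})\otimes\mathcal H.\tag{A.2}$$
In particular, $K_n$ depends only on $Y_0,\dots,Y_n$, and $S_n-K_n$ is orthogonal to every function of the outside variables.

Fix $\xi\in\mathbb R^3$. In Steps 1 to 4, $S_n$ and $K_n$ stand for $\xi^\top S_n$ and $\xi^\top K_n$, and $h_n=S_n-K_n$. The integers $n\ge B\ge2$ are powers of two.

*Step 1: the limit.* Put $h'=\sum_{0\le j<n/B}T^{jB}h_B$. Each summand is orthogonal to $T^{jB}\mathcal Q_B\supset\mathcal Q_n$. It is also orthogonal to the other summands and to the scores of the other blocks. Hence $\langle h_n,h'\rangle=\langle S_n,h'\rangle=\|h'\|^2$. This gives
$$\frac1n\Big\|K_n-\sum_{0\le j<n/B}T^{jB}K_B\Big\|^2=\xi^\top(J_B-J_n)\xi.\tag{A.3}$$
So $J_n$ decreases to a limit $J$. The variables $T^{jB}K_B$ are stationary martingale differences.

*Step 2: $J\prec I$.* Suppose $h_2=0$. Given $(Y_0,Y_2)$, the score $S_2$ is a polynomial in $W_1$ that lies in $\mathcal H$. Its transform is a periodic polynomial, so it is constant. Thus the score of $Y_1$ given $(Y_0,Y_2)$ vanishes in direction $\xi$.

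This conditional law has mean $m+\frac{\rho}{1+\rho^2}(Y_0+Y_2-2m)$ and variance $v\frac{1-\rho^2}{1+\rho^2}$. Its slope, intercept and variance can all have zero derivative only if $\xi=0$. Hence $J\preceq J_2\prec I$.

*Step 3: the infimum is at least $c^\top J^{-1}c$.* For $g$ depending on $Y_0,\dots,Y_n$, the score of the initial value contributes a bounded term, so
$$\xi^\top\nabla E_\theta g=\operatorname{Cov}(g,S_n)+O(\sqrt{\operatorname{Var}g}).\tag{A.4}$$
Apply this to the sum of all shifts of a polynomial $f$ that fit within days $1,\dots,n-1$. The sum lies in $\mathcal Q_n$, so $S_n$ may be replaced by $K_n$. Cauchy–Schwarz gives
$$(\xi^\top\nabla E_\theta f)^2\le\operatorname{lrv}(f)\,\xi^\top J\xi.$$
The gradients of the three DICE moments span $\mathbb R^3$, so $J\succ0$. Taking $\xi=J^{-1}c$ proves the claim.

*Step 4: $K_n$ is within $o(\sqrt n)$ of a polynomial in $\Gamma_1,\dots,\Gamma_{n-1}$.* Put $\mathcal E_u=\exp(u\cdot Y)/E\exp(u\cdot Y)$. The map $\mathcal E_u\mapsto\mathcal E_{iu}$ preserves inner products and extends to a unitary operator $U$ on complex $L^2$. It commutes with $T$ and with conditional expectations given sets of coordinates. It maps polynomials in the $\Gamma_j$ to polynomials in the $e^{iY_j}$.

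Put $X_n=UK_n/\sqrt n$ and $Z_n=E[X_n\mid Y_1,\dots,Y_{n-1}]$. By (A.3), $X_n$ is within $(\xi^\top(J_B-J)\xi)^{1/2}$ of a normalized sum of stationary ergodic martingale differences. For fixed $B$, these sums converge in law to a Gaussian limit with the same second moment, so their squared moduli are uniformly integrable. Only their first and last terms involve $Y_0$ or $Y_n$. Letting $B\to\infty$, we see that $\|X_n-Z_n\|\to0$ and that $|Z_n|^2$ is uniformly integrable.

Since $P((Y_0,Y_n)\in[-1,1]^2)$ is bounded below, we can choose endpoint values $y^{(n)}\in[-1,1]^2$ with the following properties. Let $E'$ denote expectation conditional on these values, and let $X_n'$ be $X_n$ with the endpoints fixed at them. Then $E'|X'_n-Z_n|^2\to0$. Also, by (A.2), $X'_n$ is an $L^2(E')$ limit of polynomials in $e^{iY_1},\dots,e^{iY_{n-1}}$.

We need two comparisons between $E'$ and $E$.

First, the density of $(Y_1,\dots,Y_{n-1})$ under $E'$ relative to $E$ is
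$$p(y_0|Y_1)\,p(y_n|Y_{n-1})/p(y_0,y_n).$$
This is bounded above, and it is bounded below when $Y_1$ and $Y_{n-1}$ are bounded. Hence $|X_n'|^2$ is uniformly integrable under $E'$, and $X_n'-Z_n\to0$ in probability under $E$.

Second, if $g\ge0$ is $2\pi$-periodic in each of $Y_1,\dots,Y_{n-1}$, then
$$Eg\le CE'g.\tag{A.5}$$
To see this, note that each $W_j$, given the other coordinates, is normal with the fixed variance $v(1-\rho^2)/(1+\rho^2)$. Modulo $2\pi$, such a law has a Lipschitz log-density. Translating one coordinate at a time gives $Eg(W+x)\le e^{C\|x-x'\|_1}Eg(W+x')$. Since $\sum|\beta_i|\le C$, integration over $(Y_0,Y_n)$ yields (A.5).

By (A.5), $|X'_n|^2$ is uniformly integrable under $E$ as well, so $\|X_n'-Z_n\|\to0$. By (A.5) again, $X_n'$ is an $L^2(E)$ limit of polynomials in the $e^{iY_j}$. Applying $U^{-1}$ and taking real parts proves the claim.

*Step 5: the infimum is at most $c^\top J^{-1}c$.* Return to vector notation. Take a vector $P_n$ of polynomials with $\|P_n-K_n\|=o(\sqrt n)$. By (A.4), the Jacobian of $E_\theta P_n/n$ tends to $J$.

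The maximal correlation of the AR(1) sequence across a gap of length $j$ is $|\rho|^j$. So $\operatorname{lrv}(g)\le Cn\operatorname{Var}g$ for $g$ depending on $Y_0,\dots,Y_n$. Splitting the shifts into residue classes modulo $n$, each of which gives a martingale, shows that $\operatorname{lrv}(\xi^\top K_n)\le n\|\xi^\top K_n\|^2$. Therefore
$$\operatorname{lrv}(\xi^\top P_n/n)\le\xi^\top J\xi+o(1).$$
Choose $\xi_n\to J^{-1}c$ so that the gradient of $E_\theta\xi_n^\top P_n/n$ equals $c$. This proves (4.1). ∎

### A.3 The constant $\kappa$

We have $L_\nu(t)=\sum_j(1-t)^jp_j(\nu)$ and $p(\nu*\nu')=p(\nu)*p(\nu')$. Cauchy–Schwarz gives
$$|L_\nu(t)|\le\chi(\nu|\omega)\quad\text{for }|1-t|\le1,\qquad\chi(\nu*\nu'|\omega*\omega')\le\chi(\nu|\omega)\chi(\nu'|\omega').\tag{A.6}$$
In particular, translating both measures to the right does not increase $\chi$. Until $\kappa$ is shown to be finite, read $e^{-\infty}$ as $0$.

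**Lemma 3.** *For all $\ell,t>0$ there is a function $\psi$ such that, for every $\lambda\ge\ell$,*
$$E\psi(\mathcal P(\lambda))^2\le1,\qquad|E\psi(\mathcal P(\lambda))-e^{-t\lambda}|\le e^{-\kappa\ell/2}.$$

*Proof.* For finitely supported $\nu,\omega$ on $[\ell,\infty)$, the definition of $\kappa$ gives
$$|L_\nu(t)|\le\chi(\nu|\omega)+e^{-\kappa\ell/2}\|\nu\|.\tag{A.7}$$
Impose the required inequalities at finitely many $\lambda$, including $\ell$, and relax each by $\eta>0$. They are convex in $\psi$. If they have no solution, finite-dimensional separation gives $\alpha\ge0$ and measures $\nu,\omega$ on those points such that, for all $\psi$ with finite second moments there,
$$\alpha\Big(\sum_j\psi(j)^2p_j(\omega)-1\Big)+L_\nu(t)-\sum_j\psi(j)p_j(\nu)-e^{-\kappa\ell/2}\|\nu\|>0.$$
The choice $\psi(j)=p_j(\nu)/(\chi(\nu|\omega)p_j(\omega))$, or $\psi=0$ if $\nu=0$, contradicts (A.7).

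So every relaxed finite system is solvable. Its solution set is compact under pointwise convergence, by Fatou's lemma and the uniform integrability supplied by the second-moment bounds. The finite intersection property completes the proof. ∎

*Proof that $\kappa\ge\pi^2$.* Take an $a$-pair. On the strip $0<\operatorname{Re}w\le1/2$, consider
$$f(w)=L_\nu(1/w)e^{a/w}\cdot e^{a(\pi\cot\pi w-1/w)}.$$
The first factor is bounded by $\|\nu\|$. The second is bounded and has modulus one on $\operatorname{Re}w=0$. On $\operatorname{Re}w=1/2$ we have $|1-1/w|=1$ and $\operatorname{Re}\cot\pi w=0$, so $|f|\le1$ by (A.6). The three-lines theorem gives $|f(x)|\le\|\nu\|^{1-2x}$ for $0<x<1/2$.

By (A.6), $|L_\nu|$ attains its maximum at some $1/x>2$. At this point,
$$(1-2x)\log\|\nu\|\ge a\pi\cot\pi x\ge a\pi^2(1/2-x).$$
Hence $2a^{-1}\log\|\nu\|\ge\pi^2$. ∎

*Proof that $\kappa\le16$.* Fix $A>16$. For a large integer $\ell$, put $k=\ell^2$ and $b=A/\ell$. The measure
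$$\nu=\delta_0-be^{-b\lambda}\mathrm L^{(1)}_{k-1}(b\lambda)\,d\lambda,$$
where $\mathrm L^{(1)}_{k-1}$ is a Laguerre polynomial, has $L_\nu(t)=(1+b/t)^{-k}$. The inequality $|\mathrm L_{k-1}^{(1)}(x)|\le ke^{x/2}$ [14, 22.14.13] gives $\|\nu\|\le3k$ and $|p_j(\nu)|\le3k(1+b/2)^{-j}$. Cauchy's estimate on $|1-t|=1$ gives $|p_j(\nu)|\le(1+b/2)^{-k}$.

Let $\omega$ be exponential with mean $k$, so that $p_j(\omega)=(k+1)^{-1}(1+1/k)^{-j}$. The two bounds on $p_j(\nu)$ give $\chi(\nu|\omega)\le\ell^Ce^{-A\ell/2}$.

Translate both measures by $\ell$ and integrate the inequalities of Lemma 3 at $t=4$. We obtain
$$e^{-(4+A/4)\ell}\le e^{-4\ell}(1+b/4)^{-k}\le\ell^Ce^{-A\ell/2}+3\ell^2e^{-\kappa\ell/2}.$$
Since $A/2>4+A/4$, this forces $\kappa\le8+A/2$. Let $A\downarrow16$. ∎

**Lemma 4.** *Suppose $\limsup\kappa\ell_n/\log n<1$. There are $\epsilon,t_*>0$ and, for large $n$, a signed measure $\nu_n$ of total mass zero and a probability measure $\omega_n$, both finitely supported in $[\max(\ell_n,2),C\log n]$, such that*
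$$\|\nu_n\|\le n^{1/2-2\epsilon},\qquad\chi(\nu_n|\omega_n)\le n^{-\epsilon},\qquad\int f(\log\lambda)\,\nu_n(d\lambda)\to\check f(t_*)$$
*for every admissible $f$.*

*Proof.* Choose $\kappa'>\kappa$ and $\beta$ with $\limsup\ell_n/\log n<\beta<1/\kappa'$. Take an $a$-pair with $\|\nu\|<e^{\kappa'a/2}$. We modify it three times, renormalizing $\nu$ each time. By (A.6), the strict bounds on $\|\nu\|$ and $\chi$ are preserved.

1. Replace it by the $ja$-pair $(\nu^{*j}*(\delta_1-\delta_2),\ \omega^{*j}*\delta_1)$ with $j$ large. Now $L_\nu(0)=0$.
2. Take convolution squares, doubling $a$. Now $L_\nu\ge0$.
3. Translate both measures by a small $x>0$ at which the convex function $x\mapsto\max_t(\log L_\nu(t)-xt)$ is differentiable. Now $L_\nu$ has a unique maximizer $t_*$.

Let the resulting pair be supported in $[a,b]$. Put $k=\lceil\beta a^{-1}\log n\rceil$ and $Z=\int_0^\infty L_\nu^k\,dt=e^{o(k)}$. Define $\nu_n=\nu^{*k}/Z$ and $\omega_n=\omega^{*k}$. The support and norm conditions hold for small $\epsilon$, because $\kappa'\beta<1$ and $\chi(\nu|\omega)<1$.

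Integrate the identity in Lemma 1 against $\nu_n$, with $R=k^2$. Since $L_\nu^k$ vanishes to order $k$ at zero, $\nu_n$ annihilates polynomials of degree below $k$. Taylor's formula for $\Delta_R$ then gives
$$\Big\|\int\Delta_R\,d\nu_n\Big\|\le2\|\nu_n\|e^{C\log^2k}(2b/k)^k\to0.$$
The left side of the identity becomes $Z^{-1}\int_{1/R}^\infty L_\nu(t)^k\check f(t)\,dt$. Outside any neighborhood of $t_*$, the function $L_\nu$ is bounded away from one, and it decays exponentially. Also $\|\check f(t)\|\le e^{t+o(k)}$ on the range of integration. So the integral tends to $\check f(t_*)$. ∎

### A.4 Proof of Theorem 1(a)

Put $\xi=J^{-1}c$ and $\theta_t=\theta_0+t\xi/\sqrt n$. For each fixed $t$ we construct a law $P_t\in\mathcal M_n(\theta_t,\ell_n)$. We then compare it with an auxiliary law $Q_t$ under which demand is independent of the errors. Take $\epsilon,t_*,\nu_n,\omega_n$ from Lemma 4.

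*Step 1: blocks.* Fix a power of two $B$. Add at most $B$ days so that the sample runs from day $0$ to a multiple of $B$, and set $\lambda^0_{n,i}=\ell_n$ on the added days. Extra data can only help the estimator. Call the errors at multiples of $B$ the *skeleton*.

We describe the first block; the others are treated identically. Let $W=(Y_j-E_{\theta_0}[Y_j|Y_0,Y_B])_{0<j<B}$, with density $\phi$ under $\theta_0$. By (A.2) and Lemma 2, $\xi^\top(S_B-K_B)$ can be approximated in $L^2$ by finite sums
$$h=\sum_\alpha g_\alpha(Y_0,Y_B)\,h_{z_\alpha,j_\alpha}(W),$$
with each $g_\alpha$ bounded and compactly supported. Choosing $B$ and then $h$, we can make
$$i_h=B^{-1}\|\xi^\top S_B-h\|^2$$
arbitrarily close to $\xi^\top J\xi$.

*Step 2: the two laws.* Give day $i$ the reference demand law
$$\omega_{n,i}=(1-n^{-\epsilon})\delta_{\lambda^0_{n,i}}+\tfrac12n^{-\epsilon}\big(\omega_n+|\nu_n|/\|\nu_n\|\big).$$
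Then $\eta_i=d\nu_n/d\omega_{n,i}$ satisfies $|\eta_i|\le2n^{1/2-\epsilon}$. Let $\Pi$ be the product of these laws over the interior of the block. Define
$$H=\sum_\alpha g_\alpha\,\Phi_{z_\alpha+e_{j_\alpha}\log\lambda_{j_\alpha}}(W)\,\eta_{j_\alpha}(\lambda_{j_\alpha}),\qquad\bar H=\int H\,d\Pi.$$
The function $\bar H$ does not depend on the path $\lambda^0$. By Lemma 4 it has mean zero given the endpoints, and $\bar H\to h$ in $L^2$.

Let $\mathcal A=\{|W|\le(\log n)^{2/3}\}$. Its complement has probability smaller than any power of $n^{-1}$. On $\mathcal A$ we have $|H|+|\bar H|\le n^{1/2-\epsilon+o(1)}$, because $\log\lambda=O(\log\log n)$ on the support of $\nu_n$.

Let $\phi_t$ be the density of $W$ given the endpoints under $\theta_t$. On $\mathcal A$, $\phi_t/\phi\to1$ uniformly for endpoints in the supports of the $g_\alpha$.

Under both $P_t$ and $Q_t$, draw the skeleton according to $\theta_t$ and its demands independently from the reference laws. Given the skeleton, the blocks are independent. With $\delta=t/\sqrt n$, give $(W,\lambda)$ the following densities relative to $dw\,d\Pi$:
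$$\mathsf p=\phi_t+\delta\,1_{\mathcal A}\,\phi\,(H-\bar H)\quad\text{under }P_t,\qquad\mathsf q\propto\phi_t-\delta\,1_{\mathcal A}\,\phi\,\bar H\quad\text{under }Q_t.$$
The normalizing factor of $\mathsf q$ is $1+O(n^{-10})$. This follows from Cauchy–Schwarz on $\mathcal A^c$, since $\bar H$ has conditional mean zero and conditional $L^2$ norm at most $n$. Counts and forecasts are generated as in Section 3.

For large $n$ we have $\phi_t/2\le\mathsf p\le2\phi_t$, and $\int\mathsf p\,d\Pi=\phi_t$ exactly. Thus $P_t\in\mathcal M_n(\theta_t,\ell_n)$ and $P_t(\lambda_i\ne\lambda^0_{n,i})\le2n^{-\epsilon}$.

*Step 3: the observations do not distinguish $P_t$ from $Q_t$.* Condition on the endpoints. If they lie outside the supports of the $g_\alpha$, then $\mathsf p=\mathsf q$. Otherwise, uniformly,
$$\mathsf p-\mathsf q=\delta\phi H+r,\qquad\|r\|_1=O(n^{-10}),\qquad\mathsf q\ge\tfrac12\phi1_{\mathcal A}.$$
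Use a prime for the induced measure on the observations $(F_j,N_j)_{0<j<B}$. Put $\|\mu\|_*^2=\int(d\mu/d\phi')^2d\phi'$. We claim that $\|(\phi H)'\|_*\to0$.

Consider one term of $H$, with indices $z$ and $j$. Put $w^\circ=w-e_j\log\lambda_j$. The observations can be generated from $(w^\circ,N_j)$ and the other demands. Those demands are independent of $(w^\circ,N_j)$, with the same law under this term as under $\phi\,d\Pi$. By data processing it suffices to bound the corresponding norm for $(w^\circ,N_j)$.

Apart from the bounded factor $g_\alpha$, the term gives this pair the density
$$\phi(w^\circ-z)\,p_{N_j}(\nu_n).$$
The measure $\phi\,d\Pi$ gives it a density of at least
$$\tfrac12n^{-\epsilon}\,p_{N_j}(\omega_n)\min_{0\le u\le\log(C\log n)}\phi(w^\circ+ue_j).$$
The squared norm is therefore at most
$$2n^\epsilon\,\chi(\nu_n|\omega_n)^2\int\frac{\phi(w-z)^2}{\min_u\phi(w+ue_j)}\,dw\le 2n^{-\epsilon}e^{C(\log\log n)^2}\to0.$$
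This proves the claim.

Put $r_1=|r|+\phi1_{\mathcal A^c}$, so that $\|r_1\|_1=O(n^{-10})$ and $\mathsf q+r_1\ge\phi/2$. The Hellinger distance satisfies
$$d_H^2(\mathsf p'+r_1',\mathsf q'+r_1')\le\int\frac{(\delta(\phi H)'+r')^2}{\mathsf q'+r_1'}\le4\delta^2\|(\phi H)'\|_*^2+2\|r\|_1=o(1/n).$$
Adding $r_1'$ moves each measure by at most $\|r_1\|_1^{1/2}$ in $d_H$. So $d_H^2(\mathsf p',\mathsf q')=o(1/n)$.

Summing over the conditionally independent blocks shows that the laws of the full data under $P_t$ and $Q_t$ are $o(1)$ apart in total variation.

*Step 4: the information under $Q_t$.* Under $Q_t$, the demands are independent of the errors and their law is free of $t$. So the data are a randomization of the error sequence. That sequence is a Markov chain of blocks, and under $Q_0$ it has parameter $\theta_0$.

Let $\varrho_t$ be the ratio of the block transition densities under $Q_t$ and $Q_0$. The Gaussian family is differentiable in quadratic mean, $\delta1_{\mathcal A}\bar H\to0$ uniformly, and $1_{\mathcal A}\bar H\to h$ in $L^2$. Expanding the square root gives
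$$\sqrt n(\sqrt{\varrho_t}-1)\to\tfrac t2(\xi^\top S_B-h)\quad\text{in }L^2.$$
The initial laws converge in total variation. For a stationary ergodic chain, this expansion implies local asymptotic normality [15], here with information $i_h$.

We now apply the local asymptotic minimax theorem [16, Theorem 3.11.5]. For a bounded loss that is increasing in absolute error, it bounds below the supremum, over finite sets of $t$, of the limiting maximal risk. For the target $t\,c^\top\xi$, the bound is the expected loss of $N(0,(c^\top\xi)^2/i_h)$.

Step 3 transfers this bound to the $P_t$. Letting $\tau\to\infty$ gives $R(\hat\gamma)\ge(c^\top\xi)^2/i_h$. Finally, let $i_h\to\xi^\top J\xi$, and use $c^\top\xi=\xi^\top J\xi=c^\top J^{-1}c$. ∎

### A.5 Proof of Theorem 1(b) and (c)

*Part (b).* For $\lambda\ge1$,
$$E(\mathcal P(\lambda))_k=\lambda^k,\qquad \operatorname{Var}(\mathcal P(\lambda))_k\le C_k\lambda^{2k-1}.$$
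Condition on all errors and means. The statistics in Algorithm 1 are then unbiased for the monomials $T^if$. They are $d$-dependent, with variances at most $C|T^if|^2/\ell_n$. If $\bar f$ denotes the average of those monomials, then uniformly in the model,
$$nE|\hat M-\bar f|^2\le C/\ell_n.\tag{A.8}$$
The law of $\bar f$ depends only on $\theta$. By geometric mixing, $\sqrt n(\bar f-E_\theta f)\Rightarrow N(0,\Omega)$ along any sequence $\theta\to\theta_0$.

The three DICE moments are $e^{m+v/2}$, $e^{2m+2v}$ and $e^{2m+v+v\rho}$. They are a smoothly invertible function of $\theta$, so $\tilde\theta$ is root-$n$ consistent. A Taylor expansion of Step 4 of the algorithm gives
$$R(c^\top\hat\theta^{(d)})=u^\top\Omega u,$$
where $u$ minimizes $u^\top\Omega u+|u|^2/d$ subject to $D^\top u=c$. Up to a shift, every polynomial is a competitor for all large $d$. So this risk tends to the infimum in (4.1).

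*Part (c).* Constant demand makes the data a randomization of the errors. The local asymptotic minimax theorem gives $R^*\ge c^\top I^{-1}c$.

For the upper bound, we estimate $e^{-j\Gamma_i}=e^{-t\lambda_i}$, where $t=j/F_i$ is observed.

- If $t\le1$, use $(1-t)^{N_i}$. It is conditionally unbiased, with variance $e^{-2t\lambda_i}(e^{t^2\lambda_i}-1)\le t$.
- If $t>1$, use $\psi(N_i)$ from Lemma 3. For measurability, round $\log t$ to a multiple of $1/n$, which adds at most $1/n$ to the bias.

In both cases the conditional second moment is at most $1$, and the conditional variance is at most $t\le j\Gamma_i/\ell_n$. The bias is at most $e^{-\kappa\ell_n/2}+1/n=o(n^{-1/2})$.

Products over two consecutive days estimate $e^{-j\Gamma_i-j'\Gamma_{i+1}}$. By conditional independence, their biases and variances are bounded by the sums of the one-day bounds. Append these statistics to Algorithm 1 for $0\le j,j'\le d$. Then (A.8) holds with an additional $o(1)$, and the argument of part (b) applies.

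By the Weierstrass theorem, polynomials in $(e^{-\Gamma_1},e^{-\Gamma_2})$ are dense in $L^2(Y_1,Y_2)$. Take vectors of such polynomials converging to $s_2$. The Jacobians of their means and their long-run covariances both converge to $I$. Hence the infimum of the attainable risks is at most $c^\top I^{-1}c$. ∎

### A.6 Proof of Theorem 2

At $\rho_0=0$ the score is
$$s_i=\big(Y_i/v,\ (Y_i^2-v)/(2v^2),\ Y_{i-1}Y_i/v\big).$$
The projection onto $\mathcal Q_n$ acts separately on each interior coordinate.

Put $Q=e^v$ and $\mathcal E_u=e^{uY-u^2v/2}$, so that $\langle\mathcal E_u,\mathcal E_l\rangle=Q^{ul}$. Expand $\prod_{i=0}^{j-1}(x-Q^i)$ and replace each $x^l$ by $\mathcal E_l$. This gives a polynomial $\varphi_j$ in $\Gamma$ with
$$\langle\mathcal E_u,\varphi_j\rangle=\prod_{i=0}^{j-1}(Q^u-Q^i).$$
So the $\varphi_j$ are orthogonal, with $\|\varphi_j\|^2=Q^{j^2}(q)_j$. They are the Stieltjes–Wigert polynomials. Differentiating once and twice at $u=0$ gives, for $j\geq1$,
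$$\frac{\langle Y,\varphi_j\rangle^2}{\|\varphi_j\|^2}=v^2a_j,\qquad\frac{\langle Y^2-v,\varphi_j\rangle}{\langle Y,\varphi_j\rangle}=v(1-2b_j).$$
Parseval's identity and independence across days yield (6.1).

Up to constants and shifts, the DICE monomials span the same space as $\varphi_1(\Gamma_1)$, $\varphi_2(\Gamma_1)$ and $\varphi_1(\Gamma_1)\varphi_1(\Gamma_2)$. These functions and their shifts are mutually orthogonal. By (A.8) and the delta method, the DICE risk for $\ell_n\to\infty$ is $c^\top\tilde J^{-1}c$, where $\tilde J$ is block diagonal with
$$\tilde J_{(m,v)}=a_1x_1x_1^\top+a_2x_2x_2^\top,\qquad\tilde J_{\rho\rho}=(va_1)^2.$$
For a constant floor $\ell\ge1$, (A.8) shows that the square root of the risk exceeds $(c^\top\tilde J^{-1}c)^{1/2}$ by at most $C\ell^{-1/2}$. In view of Theorem 1(a), it remains to prove $J\prec4\tilde J$.

For $j\ge2$ we have $a_j\le q^j/(1+q)$. Hence $\sum_{j\ge2}a_j\le a_1q/(1+q)\le a_1/2$, and $J_{\rho\rho}\le\frac94\tilde J_{\rho\rho}$.

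For the other block and $j\ge3$, write $x_j=(1-r_j)x_1+r_jx_2$, where $r_j=b_j/b_2\ge1$. Cauchy–Schwarz gives $J_{(m,v)}\preceq(1+\Theta)\tilde J_{(m,v)}$, with
$$\Theta=\sum_{j\ge3}\frac{a_j}{a_2}\Big(r_j^2+\frac{a_2}{a_1}(r_j-1)^2\Big).$$
Put $[j]=1+q+\dots+q^{j-1}$. Then
$$r_j=1+\sum_{i=2}^{j-1}\frac{[i]-[i-1]}{[i]}\le1+\log[j].$$
Also $a_2=q^2/(1+q)$, and $a_2/a_1=q(1-q)/(1+q)<0.18$.

Elementary calculus shows that $((1+u)^2+0.18u^2)e^{-u}<1.541$ for $u\ge0$; the maximum is near $u=1.086$. So the bracket in $\Theta$ is at most $1.541[j]$, and
$$\Theta\le1.541\,\frac{1+q}{q^2(1-q)}\sum_{j\ge3}q^j(q)_{j-1}.$$
The last sum is at most $(q)_2$, because $q^j(q)_{j-1}=(q)_{j-1}-(q)_j$. It is also at most $(q)_2\,q^3/(1-q)$. Therefore
$$\Theta\le1.541\min\Big\{\frac{(1-q)(1+q)^2}{q^2},\ q(1+q)^2\Big\}.$$
The first expression decreases in $q$ and the second increases. Both are below $1.935$ at $q=0.683$. Hence $\Theta<1.541\times1.935<3$, and $J\prec4\tilde J$. ∎
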